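# Limits of the Kernel Advantage: Optimal Entropy Exponents for Convex Combinations of Kernels with Rapid Fourier Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the covering numbers of convex combinations of kernel functions can be made by the choice of kernel. The kernel is nonzero and translation invariant on $\mathbb R^d$, its Fourier transform is $O(e^{-\alpha|\omega|^p})$ with $p>1$, and centers and data range over a compact set with nonempty interior. At accuracy $e^{-L}$, every such Mercer kernel has metric entropy $L^{d+1+o(1)}$. We construct a kernel with entropy $L^{d+1-(d-1)/p+o(1)}$ or less for all large $L$, and prove that no kernel in the class admits a smaller exponent. Thus dropping Mercer's condition can lower the exponent precisely when $d\ge2$. If the bound is required only along a sequence of accuracies, the optimal exponent is $d+1-d/p$.

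## 1 Introduction

Smola, Williamson and Schölkopf [11] observed that the capacity of a linear programming machine can be reduced greatly by a suitable choice of kernel, and that the kernel need not satisfy Mercer's condition. We ask how far this advantage extends. The hypothesis class is

$$\mathcal F=\Big\{\sum_i a_i\,k(\cdot-x_i)\ \Big|\ x_i\in X,\ \sum_i|a_i|\le1\Big\},\tag{1}$$

where $X\subset\mathbb R^d$ is compact with nonempty interior. We write $H(L)$ for the logarithm of its covering number at radius $e^{-L}$, in the supremum norm on $X$.

Fix $\alpha>0$ and $p>1$, and set $q=p/(p-1)$. Let $\mathcal K_p$ consist of all nonzero kernels

$$k(x)=\int_{\mathbb R^d}e^{i\langle\omega,x\rangle}\kappa(\omega)\,d\omega,\qquad \kappa\text{ real and even},\qquad|\kappa(\omega)|\le\beta e^{-\alpha|\omega|^p}\ \text{ for some }\beta.\tag{2}$$

This is the hypothesis of [11, Proposition 9]. Read as an entropy bound, that proposition together with [11, Theorem 7] asserts $H(L)=O(L^{1+d/p})$. The rate comes from the analysis of periodized kernels in [13], and for those it is correct.

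For positive kernels without periodization, the relevant orders are known to be different. See Widom [12] for eigenvalues, Kühn [6] for the Gaussian reproducing kernel Hilbert space, and Janz, Akhavan and Tsybakov [5] for effective dimension and information gain when $\kappa\asymp e^{-\alpha|\omega|^p}$. The lower bounds in these works use $\kappa\ge0$.

When $\kappa$ changes sign, its two parts can cancel. This difficulty is familiar for Toeplitz operators on spaces of analytic functions. There Luecking [7] excluded finite rank, and Pushnitski and Rozenblum [9] obtained asymptotics when the positive and negative parts are separated. We know of no earlier determination of the optimal rates under (2) alone.

We prove the following, up to powers of $\ln L$.

| Kernels in $\mathcal K_p$ | Bound required for | Smallest possible $H(L)$ |
|---|---|---|
| Mercer | all large $L$, or a sequence $L\to\infty$ | $L^{d+1}$ |
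| arbitrary | all large $L$ | $L^{d+1-(d-1)/p}$ |
| arbitrary | a sequence $L\to\infty$ | $L^{d+1-d/p}$ |

The last two rows are the contribution of this paper. They show that some kernel in $\mathcal K_p$ has $H(L)=O(L^{1+d/p})$ if $p<2-1/d$, and that none does if $p>2-1/d$. For Gaussian decay in the plane, the exponent stated in [11] is $2$, every Mercer kernel has exponent $3$, and the optimum is $5/2$.

Section 2 collects the tools. Section 3 proves the lower bounds for arbitrary signs, Section 4 treats Mercer kernels, and Section 5 constructs the extremal kernels.

## 2 Basic Tools

Positive constants $c,C$ may change from line to line and may depend on $d,p,\alpha,k,X$. Put $\Theta(x)=|x|/\ln^2(e^2+|x|)$. This function is Lipschitz and increases with $|x|$.

**Proposition 1 (Ingham's function [4])** *There is an even entire function $\psi$, real on $\mathbb R$, with $\int\psi^2=1$, such that $\psi/\psi(0)$ is the Fourier transform of a probability measure on $[-1,1]$ and*

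$$|\psi(x+iy)|\le Ce^{|y|-c\Theta(x)}.\tag{3}$$

One may take a multiple of $\prod_{j\ge2}\sin(a_jz)/(a_jz)$, where $a_j=c/(j\ln^2j)$ and $\sum a_j=1$. Poisson summation gives $\sum_{s\in\mathbb Z}\psi(x-s)^2=1$ for real $x$.

For a trace class operator $T$ with singular values $s_j(T)$ and trace norm $\|T\|_1$, define

$$\operatorname{rk}(T,\ell)=\min\{\operatorname{rank}T'\mid\|T-T'\|_1\le e^{-\ell}\},\qquad\Phi(T)=\sum_j\ln(1+s_j(T)).$$

**Proposition 2 (Determinant inequalities)** *For trace class operators,*

$$\Phi(T)\le\|T\|_1,\qquad\Phi(T+T')\le\Phi(T)+\Phi(T'),\qquad e^{\Phi(T)}=\max_{\|V\|\le1}|\det(1+VT)|.$$

For subadditivity see [10]. The last identity follows from the polar decomposition and the standard bound $|\det(1+T)|\le e^{\Phi(T)}$.

Our upper bounds use the usual volume estimate: if $\mathcal F$ lies within $e^{-L-1}$ of a linear space of dimension $n$, then

$$H(L)\le n(L+C).\tag{4}$$

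Let $k_N$ be the Taylor polynomial of $k$ of degree $N$ at $0$. Since $\int|\omega|^{N+1}|\kappa|\le C^NN^{N/p}$, for large $N$ we have

$$\sup_{X-X}|k-k_N|\le N^{-N/(2q)}.\tag{5}$$

Our lower bounds use the moment matrices

$$\Gamma_n=\Big(\int\omega^{a+b}\kappa(\omega)\,d\omega\Big)_{a,b\in\{0,\dots,n\}^d}.$$

Let $\nu(n)$ be the number of singular values of $\Gamma_n$ exceeding $n^{-n}$.

**Proposition 3 (Entropy and moments)** *For $k\in\mathcal K_p$ and all large $n$,*

$$H\big((6d+3)\,n\ln n\big)\ge\nu(n)\,n\ln n.$$

**Proof** Translate $X$ so that it contains $[-\delta,\delta]^d$, where $0<\delta\le1/2$. Put $N=\lceil2q(6d+2)n\rceil$ and give the polynomials of degree at most $N$ the supremum norm on this cube. By Markov's inequality, for $a\in\{0,\dots,n\}^d$ the functional $P\mapsto\partial^aP(0)$ has norm at most $(N^2/\delta)^{dn}\le n^{3dn}$. It is therefore represented by a real measure $\sigma_a$ on the cube, with $O(n^d)$ atoms and total variation at most $n^{3dn}$. Set

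$$\tilde\Gamma_{ab}=\iint k(x-y)\,d\sigma_a(x)\,d\sigma_b(y).$$

Replacing $k$ by $k_N$ turns this entry into $i^{|a|}(-i)^{|b|}(\Gamma_n)_{ab}$, and by (5) changes it by at most $n^{-2n}$. Hence $\tilde\Gamma$ has at least $\nu(n)$ singular values exceeding $n^{-n}/2$.

Let $\Lambda=(n+1)^dn^{3dn}$. For $\xi$ in the Euclidean unit ball, $f=\sum_b\xi_b\,k*\sigma_b$ belongs to $\Lambda\mathcal F$, and $\tilde\Gamma\xi=(\int f\,d\sigma_a)_a$. The map $f\mapsto(\int f\,d\sigma_a)_a$ has norm at most $\Lambda$. An $\epsilon$-cover of $\mathcal F$ thus gives a $\Lambda^2\epsilon$-cover of the image of the unit ball under $\tilde\Gamma$.

Comparing volumes on the leading $\nu(n)$ axes, such a cover has at least $(n^{-n}/(2\Lambda^2\epsilon))^{\nu(n)}$ elements. For $\epsilon=n^{-(6d+3)n}$ the base is at least $n^n$. ∎

## 3 Lower Bounds for Convex Combinations

Moments do not display the size of an oscillating function. Tests against narrow bumps do: at resolution $1/R$, a nonzero bounded $\kappa$ produces a matrix of numerical rank at least $cR^d$. We will pass from monomials to bumps one coordinate at a time. The remaining coordinates are absorbed into an operator valued density.

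Fix $a,b\ge1$. Let $R$ be a large integer and $2\le B\le R^b$. Let $M$ be an integrable function on $[-B,B]$, with values in the trace class of a separable Hilbert space, such that $\int\|M\|_1\le1$. Define

$$v(\omega)=\big((\omega/2B)^s\big)_{s\ge0},\qquad u(\omega)=\big(\psi(R\omega-s)\big)_{s\in\mathbb Z,\ |s|\le aR},$$

$$T_v=\int_{-B}^Bvv^\top\otimes M\,d\omega,\qquad T_u=\int_{-B}^Buu^\top\otimes M\,d\omega.$$

On $[-B,B]$ we have $|v|^2\le4/3$ and $|u|^2\le1$.

**Proposition 4 (From monomials to bumps)** *Let $R$ be sufficiently large in terms of $a,b$. Suppose $\ell_0\ge2R$, $\ell_1\ge100RB$ and $1/\ell_0\le r\le R^b$. If $\operatorname{rk}(T_v,\ell)\le r\ell$ for all $\ell\in[\ell_0,\ell_1]$, then*

$$\operatorname{rk}(T_u,\ell)\le r\ell\ln^7R\qquad\text{for all }\ell\in[\ell_0,\ell_1/12].$$

The proof compares successive rational approximants and propagates their smallness by subharmonicity. For scalar functions this idea goes back to Gonchar [3]. Here the approximants are operator valued, and they remain close only up to an operator of low rank. The functional $\Phi$ measures both effects together.

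**Proof** Constants in this proof depend only on $a,b$. Fix $\ell\in[\ell_0,\ell_1/12]$ and put

$$y=\ell/R\ge2,\qquad S=12R,\qquad y_j=2^jy.$$

Let $J\ge0$ be minimal with $y_J\ge4B$. Then $J\le C\ln R$, and $Sy_j\in[\ell_0,\ell_1]$ for $0\le j\le J$. Consider the Cauchy transform

$$F(z)=\int_{-B}^B\frac{M(\omega)}{z-\omega}\,d\omega.$$

Call $G$ *rational of order $n$* if $G(z)=Y(z-A)^{-1}Y'$, where $A$ acts on $\mathbb C^n$ and $\|A\|\le2B$. Orders add when such functions are added.

*Step 1: rational approximation.* We construct $G_j$ of order at most $rSy_j$ with

$$\|F(z)-G_j(z)\|_1\le e^{-Sy_j}\qquad(|z|\ge4B).\tag{6}$$

We compress the usual shift realization of a Hankel operator (cf. [8]). Put $\eta=e^{-Sy_j}$. By hypothesis there is an orthogonal projection $P$ of rank at most $rSy_j$ with $\|(1-P)T_v\|_1\le\eta$.

Let $K_s$ be the $s$-th block column of $T_v$, let $D$ be the backward block shift, and let $\pi_0$ extract the top block. Then $K_{s+1}=DK_s$ and $F(z)=\sum_s(2B)^sz^{-s-1}\pi_0K_s$ for $|z|\ge4B$. Set $\tilde K_s=(PD)^sPK_0$. The identity

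$$K_s-\tilde K_s=(1-P)K_s+PD(K_{s-1}-\tilde K_{s-1})$$

gives $\|K_s-\tilde K_s\|_1\le(s+1)\eta$. Take $A=2B\,PD$ on the range of $P$, and $G_j(z)=\pi_0(z-A)^{-1}PK_0$. For $|z|\ge4B$ the error is at most $(4B)^{-1}\sum_s(s+1)2^{-s}\eta\le\eta$.

*Step 2: approaching the real axis.* For $h\ge1$ define

$$\mathcal I(E,h)=\sup_{x\in\mathbb R}\int_0^1\Phi\big(e^{S(h-1)}E(x+t+ih)\big)\,dt.$$

We claim that

$$\mathcal I(F-G_0,y)\le Cr\ell\ln^2R.\tag{7}$$

Let $G$ be rational of order $n$ and put $Q(z)=\det(z-A)$. Suppose $F_0$ is holomorphic and trace class valued, and $\chi$ is holomorphic and scalar. Then

$$\Phi\big(\chi(F_0-G)\big)+\ln|Q|\quad\text{extends subharmonically across the zeros of }Q.\tag{8}$$

Indeed, for every contraction $V$ the Schur complement formula gives

$$Q\,\det\big(1+\chi V(F_0-G)\big)=\det\begin{pmatrix}1+\chi VF_0&\chi VY\\Y'&z-A\end{pmatrix}.$$

These functions are holomorphic and locally bounded uniformly in $V$. The supremum of their moduli is therefore continuous and has a subharmonic logarithm. Now (8) follows from Proposition 2. We draw two consequences.

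First, suppose $\|G\|_1\le1$ on $|z|\ge4B$. The maximum principle for (8) on $|z|\le4B$ shows that $\Phi(G(z))\le1+\sum_\zeta\ln_+(6B/|z-\zeta|)$ everywhere, where $\zeta$ runs over the zeros of $Q$ with multiplicity. Hence

$$\int_0^1\Phi(G(z+t))\,dt\le1+Cn\ln R\qquad(z\in\mathbb C).\tag{9}$$

Secondly, take any $G$ of order $n$, and let $E=F-G$ and $\chi(z)=e^{-iS(z-i)}$. The function

$$z\mapsto\int_0^1\Phi\big((\chi E)(z+t)\big)\,dt+\int_0^1\ln\frac{|Q(z+t)|}{|z+t+2iB|^n}\,dt$$

is subharmonic in the upper half plane and bounded above on the strip $1\le\operatorname{Im}z\le2h$. For $\operatorname{Im}w\ge0$ and $|\zeta|\le2B$,

$$\Big(1+\frac{4B}{|w-\zeta|}\Big)^{-1}\le\frac{|w-\zeta|}{|w+2iB|}\le3.$$

So the second integral has absolute value at most $Cn\ln R$. The three lines theorem, with $(h-1)/(2h-1)\le1/2$, yields

$$\mathcal I(E,h)\le\mathcal I(E,1)+\tfrac12\mathcal I(E,2h)+Cn\ln R.\tag{10}$$

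Now write $\mathcal I_j=\mathcal I(F-G_j,y_j)$. By (6), $\mathcal I_J\le1$. For $j<J$, (6) allows us to apply (9) both to $G_{j+1}$ and to $e^{S(y_j-1)}(G_{j+1}-G_j)$. Also $\|F\|_1\le1$ on $\operatorname{Im}z=1$, and $r\ell\ge1$. Thus

$$\mathcal I(F-G_{j+1},1)+\mathcal I(G_{j+1}-G_j,y_j)\le C2^jr\ell\ln R.$$

Subadditivity and (10) give

$$\mathcal I_j\le\tfrac12\mathcal I_{j+1}+C2^jr\ell\ln R.$$

Iterating proves (7). The same argument in the lower half plane gives the same bound on the line $\operatorname{Im}z=-y$.

*Step 3: a sampling formula.* Put $U=uu^\top$ and $\tau=2\pi R$. For $\theta\in[0,1/R)$ let

$$Z=\{\theta+n/R\pm iy\mid n\in\mathbb Z\},\qquad\Pi(w)=\frac{\sinh\tau y}{\cosh\tau y-\cos\tau(w-\theta)}.$$

The poles of $\Pi$ are the points of $Z$. They are simple, with residues of modulus $1/\tau$.

Integrate $\Pi(\zeta)U(\zeta)/(\zeta-w)$ over growing squares whose vertical sides pass midway between the poles. On these squares $\Pi=O(e^{-\tau|\operatorname{Im}\zeta|})$ and $U=O(e^{2R|\operatorname{Im}\zeta|})$, so the integrals tend to zero. We obtain, locally uniformly off $Z$,

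$$\Pi(w)U(w)=\sum_{z\in Z}\frac{c_zU(z)}{z-w},\qquad|c_z|=1/\tau.\tag{11}$$

On the real line $\Pi$ is a Poisson kernel, and $|\Pi-1|\le3e^{-\tau y}$. Consequently

$$\Big\|T_u-\sum_{z\in Z}c_zU(z)\otimes F(z)\Big\|_1\le3e^{-2\pi\ell}.\tag{12}$$

Write $G_0=Y(z-A)^{-1}Y'$ and exclude the finitely many $\theta$ for which $Z$ meets the spectrum of $A$. By (11) and the holomorphic functional calculus, the $(s,t)$ block of $\sum_zc_zU(z)\otimes G_0(z)$ equals

$$Yu_s(A)\,\Pi(A)\,u_t(A)Y'.$$

This operator factors through the space on which $A$ acts. Its rank is at most $12r\ell$.

*Step 4: the remainder.* It remains to treat $\sum_zc_zU(z)\otimes(F-G_0)(z)$. By (3), $\sum_z\|U(z)\|_1\le CRe^{2\ell}$. By (6), the nodes with $|z|\ge4B$ therefore contribute at most $CRe^{-10\ell}$ in trace norm.

For the other nodes put

$$E_z=e^{S(y-1)}(F-G_0)(z),\qquad t_z=\frac{R(1+|\operatorname{Re}z|)}{\ln^3R},\qquad\Sigma=\sum_{z\in Z,\ |z|<4B}\frac{\Phi(E_z)}{t_z}.$$

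With the constant of (3), $2c\Theta(x)\ge|x|/\ln^3R$ for $|x|\le R^{b+2}$. It follows that $\|U(z)\|_1\le e^{3\ell-t_z}$ at these nodes. By (7), the mean of $\Sigma$ over $\theta$ is at most

$$\ln^3R\,\sum_\pm\int_{-4B}^{4B}\frac{\Phi(E_{x\pm iy})}{1+|x|}\,dx\le Cr\ell\ln^6R.$$

Fix an admissible $\theta$ for which $\Sigma$ obeys this bound. In particular $\Sigma\le e^\ell$.

At most $\Phi(E_z)/t_z$ singular values of $E_z$ exceed $e^{t_z}$. By concavity of $\ln(1+s)$, the others sum to at most $e^{t_z}\Phi(E_z)/t_z$. Each $U(z)$ has rank at most one, and $S(y-1)\ge6\ell$. The nodes with $|z|<4B$ thus contribute an operator of rank at most $\Sigma$, plus an error of trace norm at most $e^{-3\ell}\Sigma\le e^{-2\ell}$.

All errors, including (12), sum to less than $e^{-\ell}$. The total rank is at most $12r\ell+\Sigma\le r\ell\ln^7R$. ∎

The conclusion of Proposition 4 has the same form as its hypothesis, so it can be applied in each coordinate in turn.

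**Theorem 5 (Lower bounds for arbitrary signs)** *Let $p>1$ and $k\in\mathcal K_p$, and let $X$ be compact with nonempty interior. There is a constant $C$ such that*

$$H(L)\ge L^{d+1-(d-1)/p}\ln^{-C}L\quad\text{for an unbounded set of }L,\tag{13}$$

$$H(L)\ge L^{d+1-d/p}\ln^{-C}L\quad\text{for all large }L.\tag{14}$$

**Proof** Scaling $k$ only shifts $L$, so assume $\int|\kappa|\le2^{-d}$. Choose $a\ge1$ and a continuous function $g$ supported in $[-a,a]^d$, with $|g|\le1$ and $\int g\kappa\ne0$. For a large integer $R$ put

$$B=C_0R^{q-1},\qquad\ell_1=100\cdot12^dRB.$$

Since $p(q-1)=q$ and $p>1$, we can fix $C_0$ so that $\alpha B^p\ge12d\ell_1$. For $0\le i\le d$ let

$$\mathbf f_i(\omega)=u(\omega_1)\otimes\dots\otimes u(\omega_i)\otimes v(\omega_{i+1})\otimes\dots\otimes v(\omega_d),\qquad T_i=\int_{[-B,B]^d}\mathbf f_i\mathbf f_i^\top\kappa\,d\omega.$$

*The rank of $T_0$.* We claim that

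$$\operatorname{rk}(T_0,\ell)\le\nu(\lceil2\ell\rceil)\qquad(2R\le\ell\le\ell_1).\tag{15}$$

Put $n=\lceil2\ell\rceil\le3\ell_1$. Truncating each factor $v$ after degree $n$ changes $T_0$ by at most $C2^{-n}$ in trace norm. Outside $[-B,B]^d$, the truncated tensor has squared length at most

$$(n+1)^d(|\omega|/B)^{2dn}\le(n+1)^de^{2dn|\omega|/B}\le(n+1)^de^{\alpha|\omega|^p/2}.$$

Extending the integral to $\mathbb R^d$ therefore costs at most $C(n+1)^de^{-\alpha B^p/4}\le C(n+1)^de^{-3\ell_1}$.

The resulting matrix is $\Gamma_n$, multiplied on both sides by a diagonal contraction. It lies within $(n+1)^dn^{-n}$ of a matrix of rank at most $\nu(n)$. The three errors sum to less than $e^{-\ell}$, proving (15).

*The rank of $T_d$.* The entries of $\mathbf f_d$ are $\Psi_s(\omega)=\prod_i\psi(R\omega_i-s_i)$. They satisfy $\sum_s|\Psi_s|\le C$ and $\int|\Psi_s|\le CR^{-d}$. Since $\kappa$ is bounded, the Cauchy–Schwarz inequality gives $\|T_d\|\le CR^{-d}$.

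On the other hand, $\sum_sg(s/R)\Psi_s^2$ tends to $g$ pointwise and is bounded by $1$. Hence

$$\|T_d\|_1\ge\Big|\sum_sg(s/R)(T_d)_{ss}\Big|\longrightarrow\Big|\int g\kappa\Big|>0.$$

Since $\|T\|_1\le\operatorname{rk}(T,\ell)\|T\|+e^{-\ell}$ for every $T$, we get

$$\operatorname{rk}(T_d,\ell)\ge cR^d\qquad(\ell\ge2R).\tag{16}$$

*Comparison.* After integrating out all variables except $\omega_i$, the pair $T_{i-1},T_i$ has the form $T_v,T_u$, with $\int\|M\|_1\le(4/3)^d2^{-d}\le1$. Take $\ell_0\in[2R,RB]$ and

$$r=\frac{R^d}{\ell_0\ln^{7d+1}R}.$$

Suppose $\operatorname{rk}(T_0,\ell)\le r\ell$ throughout $[\ell_0,\ell_1]$. Apply Proposition 4 $d$ times, with $b=\max(d,q)$. Each application multiplies $r$ by $\ln^7R$ and divides the upper endpoint by $12$. The result is $\operatorname{rk}(T_d,\ell_0)\le R^d/\ln R$, contradicting (16).

By (15), there is therefore an $\ell\in[\ell_0,\ell_1]$ with

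$$\nu(\lceil2\ell\rceil)>\frac{R^d\,\ell}{\ell_0\ln^{7d+1}R}.\tag{17}$$

First take $\ell_0=2R$. Since $c\ell^{1/q}\le R\le\ell$, we obtain $\nu(n)\ge n^{1+(d-1)/q}\ln^{-C}n$ for infinitely many $n$. Proposition 3 gives (13), because $2+(d-1)/q=d+1-(d-1)/p$.

Next take $\ell_0=RB$. For every large $R$ we obtain an $n\asymp R^q$ with $\nu(n)\ge n^{d/q}\ln^{-C}n$. Proposition 3 and the monotonicity of $H$ give (14). ∎

The proof of Proposition 3 evaluates functions at only $O(n^{2d})$ points. Hence Theorem 5 also holds for the sample covering numbers $\mathcal N^m(e^{-L},\mathcal F)$ used in [11], whenever $m\ge L^{2d}$.

## 4 A Remark on Mercer Kernels

By Bochner's theorem, $k$ is positive definite exactly when $\kappa\ge0$. In that case the choice of kernel does not affect the order of the entropy. This is expected from [5, 6, 12], and we include a short proof for comparison.

**Proposition 6 (Positive kernels)** *Every $k\in\mathcal K_p$ satisfies $H(L)\le CL^{d+1}\ln^{-d}L$ for large $L$. If $\kappa\ge0$, then also $H(L)\ge cL^{d+1}\ln^{-d}L$ for large $L$.*

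**Proof** The upper bound follows from (4) and (5) with $N=\lceil CL/\ln L\rceil$.

For the lower bound, choose a set $E$ of positive measure on which $\kappa\ge c$, contained in a cube $Q\supset[-1,1]^d$. The inequality of Brudnyi and Ganzburg [1] states that, for polynomials $P$ and sets $E'\subset Q$ of positive measure,

$$\sup_Q|P|\le(4d|Q|/|E'|)^{\deg P}\sup_{E'}|P|.$$

Let $P=\sum_{a\in\{0,\dots,n\}^d}\xi_a\omega^a$. Take for $E'$ the part of $E$ where $P^2$ is at most twice its mean over $E$, so that $|E'|\ge|E|/2$. Expansion in Chebyshev polynomials gives $|\xi|\le C^n\sup_Q|P|$. Therefore

$$\xi^\top\Gamma_n\xi\ge c\int_EP^2\ge e^{-Cn}|\xi|^2.$$

Thus $\nu(n)=(n+1)^d$ for large $n$, and Proposition 3 applies. ∎

A periodized kernel escapes this bound because its spectrum is discrete. Only $O(L^{d/p})$ frequencies matter at accuracy $e^{-L}$. We next use negative weights to make a continuous spectrum imitate a discrete one.

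## 5 The Advantage of Indefinite Kernels

We build $\kappa$ by repeatedly splitting the atoms of a signed measure, as in a nonstationary subdivision scheme (cf. [2]). Each step acts in one direction and only on atoms near the origin.

The count behind the construction is as follows. At grid spacing $1/R$, the decay condition (2) permits a split that changes the kernel on $X-X$ by only $e^{-L}$, with $L\approx R^q$. It uses about $L$ atoms on each of about $R^{d-1}$ lines. The total is about $L^{1+(d-1)/q}$.

For a finite measure $\mu$, write $\hat\mu(x)=\int e^{i\langle\omega,x\rangle}d\mu(\omega)$. We regard summable sequences as measures on $\mathbb Z$. Put $L_j^*=(2^j/j^5)^q$.

**Proposition 7 (Splitting masks)** *For all large $j$ and all $L_j\in[1,L_j^*]$ there is a real even sequence $w_j$, supported in $|n|\le j^5L_j$, such that*

$$\sum_{n\equiv\varepsilon\ (\mathrm{mod}\ 2)}|w_j(n)|\,e^{|n|/j^4}\le\tfrac12(1+Cj^{-2})\qquad(\varepsilon=0,1),\tag{18}$$

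$$|\hat w_j(\theta)-1|\le e^{-jL_j}\qquad(|\theta|\le1/j).\tag{19}$$

**Proof** Let

$$g(t)=\frac{\sin2t}{\pi t}\,\frac{\psi(t)}{\psi(0)}.$$

Its Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-3,3]$. By Poisson summation, $g_j(n)=j^{-1}g(n/j)$ satisfies $\hat g_j(\theta)=1$ for $|\theta|\le1/j$.

Let $\rho$ have weights $\frac14,\frac12,\frac14$ at $-1,0,1$, and put $h_j=(\delta_0-\rho)*g_j$. Then $\hat\rho+\hat h_j=1$ on $|\theta|\le1/j$. The sequence $h_j$ is a multiple of the second difference of $g_j$. So (3) and Cauchy's estimate for $g''$ give

$$|h_j(n)|\le Cj^{-3}e^{-c\Theta(n/j)}.$$

For large $j$,

$$\sum_ne^{-c\Theta(n/j)/2}\le Cj,\qquad\tfrac c2\Theta(x/j)\ge|x|/j^4\quad\text{for }|x|\le2^{qj}.$$

Note that $j^5L_j\le2^{qj}$. It follows that

$$\sum_{|n|\le j^5L_j}|h_j(n)|e^{|n|/j^4}\le Cj^{-2},\qquad\sum_{|n|>j^5L_j}|h_j(n)|\le e^{-jL_j}.$$

Since $\rho$ gives mass $1/2$ to each parity class, $w_j=\rho+h_j\mathbf 1_{\{|n|\le j^5L_j\}}$ has the required properties. ∎

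**Theorem 8 (Extremal kernels)** *For every $d\ge1$, $p>1$ and $\alpha>0$ there is a kernel in $\mathcal K_p$ which satisfies, on every compact $X$,*

$$H(L)\le L^{d+1-(d-1)/p}\ln^CL\quad\text{for all large }L.\tag{20}$$

*There is also a kernel in $\mathcal K_p$ which satisfies, on every compact $X$,*

$$H(L)\le L^{d+1-d/p}\ln^CL\quad\text{for an unbounded set of }L.\tag{21}$$

**Proof** Fix a large $j_0$ and a nondecreasing sequence $L_j\in[1,L_j^*]$, $j>j_0$. The sequence will be chosen at the end.

*Construction.* Write $t=d(j-1)+i$ with $1\le i\le d$. Let $\mathcal G_t$ be the lattice with spacing $2^{-j}$ in the first $i$ coordinates and $2^{-(j-1)}$ in the others. Its cells have volume $2^{-t}$. Let $Q_t=[-t,t]^d$ and let $e_i$ be the $i$-th unit vector.

Start with $\mu_{dj_0}=\delta_0$ and define

$$\mu_t=\mu_{t-1}|_{Q_t^c}+\big(\mu_{t-1}|_{Q_t}\big)*\sum_nw_j(n)\,\delta_{n2^{-j}e_i}.\tag{22}$$

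Each $\mu_t$ is real, even and finitely supported in $\mathcal G_t$. By (18), a step multiplies the total variation by at most $1+Cj^{-2}$. We take $j_0$ so large that the product of all these factors is at most $2$.

*Size of the atoms.* Put

$$\Omega_t(\omega)=\exp\big(-2\alpha|\omega|^p+2\min(t,|\omega|_\infty)\big).$$

We show by induction that

$$|\mu_t(\{\omega\})|\le A_t2^{-t}\Omega_t(\omega),\tag{23}$$

where $A_{dj_0}=2^{dj_0}$ and $A_t=(1+Cj^{-2})A_{t-1}$. In particular, the $A_t$ are bounded.

Step $t$ moves mass only within the ball of radius $\sqrt d\,t+B_j$, where $B_j=2^{-j}j^5L_j$. Since $(p-1)(q-1)=1$, we have $B_j^{p-1}\le2^jj^{-5}$. On this ball, $\ln\Omega_{t-1}$ thus has Lipschitz constant at most

$$C(j^{p-1}+2^jj^{-5})\le2^jj^{-4}.$$

A displacement by $n2^{-j}e_i$ within the ball changes $\Omega_{t-1}$ by a factor of at most $e^{|n|/j^4}$.

For a given $\omega\in\mathcal G_t$, the integers $n$ with $\omega-n2^{-j}e_i\in\mathcal G_{t-1}$ form one parity class. By (18) and the induction hypothesis, the second term of (22) has absolute mass at most $A_t2^{-t}\Omega_{t-1}(\omega)$ at $\omega$. This proves (23) inside $Q_t$.

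Outside $Q_t$, the first term adds at most twice that bound. There $\Omega_t=e^2\Omega_{t-1}\ge3\Omega_{t-1}$, so (23) holds again.

*The limit.* By (23), the measures $|\mu_t|$ are dominated by Riemann sums of a fixed multiple of $e^{-2\alpha|\omega|^p+2|\omega|_\infty}$. They are therefore uniformly tight. A subsequence of $(\mu_t)$ converges weakly to a measure with a real even density $\kappa$, and

$$|\kappa(\omega)|\le Ce^{-2\alpha|\omega|^p+2|\omega|_\infty}\le\beta e^{-\alpha|\omega|^p}.$$

Let $k$ be its transform. By (19), $|\hat\mu_t(x)-\hat\mu_{t-1}(x)|\le2e^{-jL_j}$ for $|x|_\infty\le2^j/j$. Summing over all later steps gives, for $j\ge j_0$,

$$|k(x)-\hat\mu_{dj}(x)|\le2d\sum_{l>j}e^{-lL_l}\le e^{-L_{j+1}}\qquad(|x|_\infty\le2^j/j).\tag{24}$$

Taking $j=j_0$ and $x=0$ gives $k(0)\ge1-1/e$. Hence $k\in\mathcal K_p$.

*Counting.* The atoms created at step $t$ lie on at most $(Ct2^j)^{d-1}$ lines, with at most $C(t2^j+j^5L_j)$ on each. So $\mu_{dj}$ has at most $j^C2^{j(d-1)}(2^j+L_j)$ atoms. All translates of $\hat\mu_{dj}$ lie in the span of the sines and cosines at these frequencies. By (24) and (4), for large $j$,

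$$H(L)\le j^C2^{j(d-1)}(2^j+L_j)\,L\qquad(1\le L\le L_{j+1}-1).\tag{25}$$

For (20), take $L_j=L_j^*$. Given a large $L$, let $j$ be minimal with $L_{j+1}\ge L+1$. Then $L_j\le L+1$ and $2^j\le CL^{1/q}\ln^5L$. So (25) gives $H(L)\le L^{2+(d-1)/q}\ln^CL$.

For (21), start with $L_{j_0+1}=1$. Set $L_{j+1}=L_{j+1}^*$ if $L_j\le2^j$, and $L_{j+1}=L_j$ otherwise. The first case occurs infinitely often, since $2^j$ eventually exceeds any constant. At these $j$, take $L=L_{j+1}^*-1$. Then (25) gives $H(L)\le j^C2^{jd}L\le L^{1+d/q}\ln^CL$. ∎

By Proposition 6, the kernel in (20) is necessarily indefinite when $d\ge2$. The same proofs also locate the fastest possible decay of eigenvalues.

**Corollary 9 (Exponents and eigenvalues)** *Let $p>1$ and let $X$ be compact with nonempty interior.*

*(a) As $k$ ranges over $\mathcal K_p$, the values of $\limsup_{L\to\infty}\ln H(L)/\ln L$ form exactly the interval $[\,d+1-(d-1)/p,\ d+1\,]$.*

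*(b) Let $n_k(L)$ count the eigenvalues of modulus above $e^{-L}$ of the operator with kernel $k(x-y)$ on $L_2(X)$, with Lebesgue measure. Theorems 5 and 8 and Proposition 6 remain true with $L\,n_k(L)$ in place of $H(L)$.*

**Proof** (a) Theorem 5 and Proposition 6 confine the values to this interval, and a Mercer kernel attains its upper endpoint. For $p'\ge p$ we have $\mathcal K_{p'}\subset\mathcal K_p$. By (13) and (20), some kernel in $\mathcal K_{p'}$ has exponent exactly $d+1-(d-1)/p'$.

(b) The upper bounds came from uniform approximation by kernels of finite rank. After a constant shift of $L$, these ranks bound $n_k(L)$.

For the lower bounds, return to Proposition 3. Polynomials of degree at most $N$ on the cube satisfy $\|P\|_\infty\le CN^d\|P\|_2$. We may therefore choose each $\sigma_a$ with a density of $L_2$ norm at most $CN^d(N^2/\delta)^{dn}\le n^{3dn}$. The bound on the total variation is unchanged. Then $\tilde\Gamma=W^*TW$, where $T$ is the integral operator and $\|W\|\le\Lambda$. This gives $n_k((6d+3)n\ln n)\ge\nu(n)$, which replaces Proposition 3 in all the lower bounds. ∎

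## 6 Discussion

Within $\mathcal K_p$, all Mercer kernels have the same entropy order as the Gaussian. Linear programming machines also accept indefinite kernels, and this freedom lowers the best exponent valid at all small scales by exactly $(d-1)/p$.

The gain does not cost density of the hypothesis space. Suppose a measure $\sigma$ on $X$ annihilates all translates in (1). Then the entire function $k*\sigma$ vanishes on an open set, hence everywhere. So $\hat\sigma$ vanishes on a set of positive measure, and $\sigma=0$. The translates of any kernel in $\mathcal K_p$ thus span a dense subspace of $C(X)$.

We have not determined the powers of $\ln L$. In particular, for $d\ge2$ and $p=2-1/d$ we obtain the rate of [11] only up to such a factor. The proofs require $p>1$, and they give no corresponding optimum among radial kernels. Finally, the results concern capacity alone. Whether an extremal kernel is useful for a given learning problem also depends on the size of the coefficients needed to approximate the target.
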